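# Punctured Repeat-Accumulate Codes Attain the Capacity Region of Parallel Channels under ML Decoding

Claude

*Autonomous unpublished manuscript*

*Abstract*— Repeat every message bit $q$ times, permute at random, accumulate, and transmit only every $p$-th accumulated bit, where $p<q$. We determine the pairs $(q,p)$ for which this ensemble achieves capacity under maximum-likelihood (ML) decoding on all memoryless binary-input output-symmetric channels, and hence on all parallel channels of this kind with a random mapper. It does so if and only if $p\ge3$, or $p=2$ and $q\ge6$. In particular, a rate-1/3 encoder with two binary additions per transmitted bit has no gap to capacity. For the same pairs, once a random channel interleaver and a scrambler are added, the average block error probability obeys Shannon's random-coding bound on every binary-input channel of block length $n$, up to $O(\log n)$ bits and an additive term $O(1/n)$. A second interleaver and accumulator bring the minimum distance within $O(\log n)$ of the Gilbert–Varshamov distance with high probability. No efficient decoder is claimed.

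## I. INTRODUCTION

When the bits of a code are spread over several channels, its noise threshold becomes a region in the space of channel parameters. Liu, Spasojevic and Soljanin [1] and Sason and Goldenberg [2] derived inner bounds on this attainable region from the distance spectrum. For a rate-1/3 ensemble built from a precoder, six repetitions and a punctured accumulator, the bound in [2] is within 0.05 dB of capacity. This raises the question of whether a fixed encoder of this kind can close the gap altogether.

We show that it can. Keep the six repetitions and the accumulator, remove the precoder and the systematic bits, and transmit every second accumulated bit. The rate is again 1/3, and every channel point of capacity above 1/3 is now attainable. More generally, we classify the non-systematic, periodically punctured repeat-accumulate (RA) ensembles that have this property. All decoding results concern ML decoding.

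RA codes were introduced in [3], and they approach the capacity of the Gaussian channel as their rate tends to zero [4]. On the erasure channel, capacity is approached with bounded complexity by irregular RA codes [5] and by spatially coupled MacKay–Neal (MN) codes [6]. On general symmetric channels, Hsu and Anastasopoulos [7] achieved capacity under ML decoding with graphs of sufficiently large bounded degree. Linear-size encoders that imitate random codes are also known [8], [9], but they are considerably more elaborate than an RA encoder.

The closest work concerns MN codes. Replica calculations predict that small fixed degrees suffice for them to reach capacity [10], and Kasai [11] recently proved this for the $(\ell,3,3)$ family. A punctured RA code is essentially a $(q,p,2)$ MN code, in which the square matrix to be inverted is bidiagonal and encoding takes linear time. Like [11], we reduce the problem to an entropy inequality for one parity check and examine its stationary points. The inequality in [11] gives a spectrum bound of Gilbert–Varshamov (GV) type, which fails for a single accumulator. We compare the spectrum instead with the typical-pairs exponent of the binary symmetric channel (BSC) [12]. An isoperimetric theorem of Kirshner and Samorodnitsky [13] then carries the comparison to all binary-input channels.

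Section II describes the model and the tools. Section III bounds the distance spectrum, and Section IV bounds the ML decoding error probability. The classification is proved in Section V. Section VI treats the minimum distance with a second accumulator.

## II. PRELIMINARIES

### A. System Model

As in [1], [2], there are $J$ memoryless binary-input output-symmetric (MBIOS) channels, with capacities $C_1,\dots,C_J$ bits. Each code bit is assigned independently to channel $j$ with probability $\alpha_j$, and the receiver knows the assignment. The system is thus a single MBIOS channel of capacity $C=\sum_j\alpha_jC_j$. A channel point is *attainable* if the ML block error probability $P_{\rm e}$, averaged over the ensemble, tends to zero with the block length. Ties count as errors.

### B. Punctured Repeat-Accumulate Ensembles

Fix integers $q>p\ge1$, let $R=p/q$, and let $qk=pn$. The encoder of $\mathrm{RA}(q,p)$ repeats each of $k$ message bits $q$ times and applies a uniformly random permutation. The code bit $x_t$, $1\le t\le n$, is the modulo-2 sum of the first $pt$ permuted bits, and $x_0=0$. Encoding takes fewer than $pn$ additions.

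For even $p$, complementary messages have the same codeword, so we freeze the first message bit to zero. Let $A_d$ be the expected number of nonzero messages whose codeword has weight $d$, for $0\le d\le n$.

We call $(q,p)$ *admissible* if $p\ge3$, or if $p=2$ and $q\ge6$. Admissible pairs have $q\ge4$. Constants may depend on $q$ and $p$. We write $d^*=\min(d,n-d)$ and $\delta^*=\min(\delta,1-\delta)$.

### C. Pairs of Words at a Given Distance

Entropies are in nats, $h$ is the binary entropy function, and
$$\varphi(t)\triangleq\ln2-h\Big(\frac{1-t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .$$
For $0<\varepsilon\le\frac12$ and $0\le\delta\le2\varepsilon$, let
$$J_\varepsilon(\delta)\triangleq\varepsilon\, h\Big(\frac{\delta}{2\varepsilon}\Big)+(1-\varepsilon)\,h\Big(\frac{\delta}{2(1-\varepsilon)}\Big).$$
This is $H(B'|B)$ for two Bernoulli($\varepsilon$) bits that differ with probability $\delta$. Hence $J_\varepsilon(\delta)\le h(\varepsilon)$, with equality at $\delta_\varepsilon\triangleq2\varepsilon(1-\varepsilon)$. Put $D=1-2\varepsilon$. Computing $H(B,B')$ by conditioning on $B\oplus B'$ gives
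$$h(\delta)-J_\varepsilon(\delta)=(1-\delta)\varphi\Big(\frac D{1-\delta}\Big)-\varphi(D)=\sum_{j\ge1}\frac{(1-\delta)^{1-2j}-1}{2j(2j-1)}D^{2j}.\tag{1}$$
For $0\le\delta\le1$, define
$$K_\varepsilon(\delta)\triangleq\begin{cases}h(\delta)-J_\varepsilon(\delta^*),&\delta^*\le\delta_\varepsilon,\\ h(\delta)-h(\varepsilon),&\delta^*\ge\delta_\varepsilon .\end{cases}$$
Then $K_\varepsilon(\delta)\ge h(\delta)-h(\varepsilon)$. By (1),
$$K_\varepsilon'(\delta)=-\frac12\ln\Big(1-\frac{D^2}{(1-\delta)^2}\Big),\qquad \delta\le\delta_\varepsilon .\tag{2}$$
This equals $h'(\delta)$ at $\delta_\varepsilon$, so $K_\varepsilon$ is continuously differentiable on $[0,1]$.

In both branches, $K_\varepsilon(\delta)-\delta^*\varphi(D)$ is nondecreasing in $D$. For the first branch this follows term by term from (1). Since $K_{1/2}=0$, we obtain, for $\varepsilon'\le\varepsilon$,
$$K_{\varepsilon'}(\delta)\ge K_\varepsilon(\delta)+\delta^*\big(h(\varepsilon)-h(\varepsilon')\big),\qquad K_\varepsilon(\delta)\ge\delta^*\varphi(D).\tag{3}$$

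For $S\subseteq\{0,1\}^n$, let $a_d(S)$ be the number of ordered pairs in $S$ at Hamming distance $d$. Kirshner and Samorodnitsky [13] proved that
$$|S|\le e^{nh(\varepsilon)},\quad 1\le d\le\delta_\varepsilon n\quad\Longrightarrow\quad a_d(S)\le|S|\,e^{nJ_\varepsilon(d/n)}.\tag{4}$$

*Lemma 1:* If $2|S|\le e^{nh(\varepsilon)}$, then $a_d(S)\le2|S|\,e^{n(h(d/n)-K_\varepsilon(d/n))}$ for all $0\le d\le n$.

*Proof:* Let $S'$ consist of the words of $S$ and their complements. Then $a_d(S)\le a_d(S')=a_{d^*}(S')$. If $1\le d^*\le\delta_\varepsilon n$, apply (4). For larger $d^*$, use $a_{d^*}(S')\le|S'|^2$. The case $d^*=0$ is immediate. ∎

From now on, $\varepsilon<\frac12$ and $D=1-2\varepsilon$ are fixed by
$$h(\varepsilon)=(1-R)\ln2,\qquad\text{that is,}\qquad\varphi(D)=R\ln2,$$
and $K=K_\varepsilon$. Thus $\varepsilon$ is both the Shannon limit of the BSC and the relative GV distance at rate $R$.

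## III. THE DISTANCE SPECTRUM OF PUNCTURED RA ENSEMBLES

*Theorem 1 [Spectrum bound]:* Let $(q,p)$ be admissible.

1. There is a constant $c_1$ such that $A_d\le n^{c_1}e^{nK(d/n)}$ for all $d$ and all $n\ge2$.
2. For every $\gamma\in(0,1)$ there is $\delta_0>0$ such that $\sum_{d:\,d^*\le\delta_0n}A_d\,\gamma^{d^*}=O(1/n)$.

In this section, bits are written as signs $\pm1$.

### A. An Entropy Inequality for One Trellis Section

Let $\mu$ be a distribution on the strings $(s_1,\dots,s_p,x,x')\in\{\pm1\}^{p+2}$ whose product is 1. Let $\omega$ be the expected fraction of $-1$'s among the $s_i$, and $\delta$ the expected fraction among $x,x'$. Each coordinate is determined by the others, so subadditivity and concavity of entropy give
$$H(\mu)\le(p-1)h(\omega)+2h(\delta),\qquad H(\mu)\le p\,h(\omega)+h(\delta).\tag{5}$$

*Lemma 2:* If $(q,p)$ is admissible, then every such $\mu$ satisfies
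$$H(\mu)-(p-R)h(\omega)-h(\delta)\le K(\delta).$$

The proof uses the following curve. Put $m=q-1$, and for $0<\tau<1$ define
$$\xi=\tanh\frac{\operatorname{artanh}\tau}{m},\qquad\sigma=\sqrt{\xi/\tau^{p-1}},\qquad\theta=\tau^p,\qquad y=\theta\sigma,\qquad z=\theta\sigma^2=\tau\xi.\tag{6}$$
Wherever $\sigma<1$, set
$$G(\tau)\triangleq\frac{\sigma(1-\theta)(1-z)(1+y)^2}{(1+z)^2(1-y)^2}.\tag{7}$$

*Lemma 3:* Let $(q,p)$ be admissible. If $\sigma<1$ and $G(\tau)=D^2$, then $G'(\tau)<0$.

Lemma 3 is proved in Section III-B.

*Proof of Lemma 2:* Put $a=1-2\omega$ and $b=1-2\delta$. Let $E(a,b)$ be the largest entropy compatible with these means, and let
$$F(a,b)=E(a,b)-(p-R)h(\omega)-h(\delta)-K(\delta).$$
We must show that $F\le0$. By the maximum-entropy principle,
$$E(a,b)=\inf_{\alpha,\beta}\{\Lambda(\alpha,\beta)-p\alpha a-2\beta b\},\qquad\Lambda=\ln\big[2^{p+1}\cosh^p\!\alpha\,\cosh^2\!\beta\,(1+\tau^p\sigma^2)\big],$$
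where, for now, $\tau=\tanh\alpha$ and $\sigma=\tanh\beta$ are independent variables.

*Reduction to an interior point.* The function $E$ is even in $b$. For $a\ge0$ the infimum may be restricted to $\alpha\ge0$, because $\Lambda$ is convex and $\partial_\alpha\Lambda(0,\beta)=0$. For such $\alpha$ we have $\Lambda(-\alpha,\beta)\le\Lambda(\alpha,\beta)$, and therefore $E(-a,b)\le E(a,b)$.

It thus suffices to consider the square $[0,1]^2$. All its points are feasible, since its corners are. The first bound in (5) gives $F\le0$ on the sides $a=0$ and $b=1$. The second gives $F\le0$ on the sides $a=1$ and $b=0$. If the lemma fails, $F$ therefore attains its maximum in the open square.

*Stationarity.* In the open square, $E$ is smooth and the optimal $\tau,\sigma$ lie in $(0,1)$. With $\xi=\tau^{p-1}\sigma^2$, $y=\tau^p\sigma$ and $z=\tau^p\sigma^2$, they satisfy
$$a=\frac{\tau+\xi}{1+\tau\xi},\qquad b=\frac{\sigma+y}{1+\sigma y}.$$
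Since $E_a=-p\alpha$ and $E_b=-2\beta$,
$$F_a=R\,(m\operatorname{artanh}\xi-\operatorname{artanh}\tau),\qquad F_b=\operatorname{artanh}y-\operatorname{artanh}\sigma+\tfrac12K'(\delta).$$
So $F_a=0$ exactly on the curve (6).

If $\delta\ge\delta_\varepsilon$, then $K'(\delta)=2\operatorname{artanh}b$ and $F_b=2\operatorname{artanh}y>0$. Hence the maximizer has $\delta<\delta_\varepsilon$. There, by (2), $F_b$ has the sign of
$$D^2-(1-\delta)^2\left[1-\Big(\frac{(1-\sigma)(1+y)}{(1+\sigma)(1-y)}\Big)^2\right].$$
Since $1-\delta=\frac{(1+\sigma)(1+y)}{2(1+z)}$, this expression equals $D^2-G(\tau)$ on the curve. In particular, $G(\tau)=D^2$ at the maximizer.

*Second order.* The Hessian of $E$ with respect to $(pa,2b)$ is minus the inverse of the covariance matrix of $(\sum_is_i,\,x+x')$. A direct computation gives
$$\operatorname{Cov}(s_1,x)=\frac{\tau^{p-1}\sigma(1-\tau^2)(1-\sigma^2)}{(1+z)^2}>0,$$
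so $F_{ab}>0$. The Hessian of $F$ at the maximizer is negative semidefinite, which now forces $F_{aa}<0$.

Along the curve, $\operatorname{artanh}a=\frac qm\operatorname{artanh}\tau$, so $a'(\tau)>0$. It follows that $b'(\tau)=-F_{aa}a'/F_{ab}>0$ at the maximizer. By Lemma 3, a slight increase of $\tau$ makes $G<D^2$, and hence $F_b>0$. Then $dF/d\tau=F_b\,b'>0$ along the curve, which contradicts maximality. ∎

### B. Proof of Lemma 3

We have $0<z<y<\theta<1$ and $m\ge3$. Introduce
$$u=\frac{\theta-z}{1-\theta},\qquad v=\frac{\theta-y}{1-y},\qquad Q=\frac{(1-z)^2}{1+z},\qquad\rho=\frac{(1-y)(1-z)}{(1+y)(1+z)},$$
$$L=1-\sigma+u=\frac{(1-\sigma)(1+y)}{1-\theta}.$$
Substituting $y=\theta\sigma$ and $z=\theta\sigma^2$ verifies that
$$u=v(2\sigma+L),\qquad\sigma u=L\,\frac{y+z}{1+y},\qquad v=L\,\frac{\theta(1-\theta)}{1-y^2}.\tag{8}$$
Let $\ell=d\ln\sigma/d\ln\theta$ and $N=(1-z)\,d\ln G/d\ln\theta$. Then $N$ has the sign of $G'$. Differentiating (7),
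$$\frac N{1-z}=\ell-\frac\theta{1-\theta}-(1+2\ell)\frac{z(3-z)}{1-z^2}+(1+\ell)\frac{4y}{1-y^2}.$$
Using $\frac{4y}{1-y^2}-\frac{4z}{1-z^2}=\frac{2\sigma v(1+\rho)}{1-z}$, this becomes
$$N=\ell Q+2\sigma v(1+\rho)(1+\ell)-u.\tag{9}$$

*Step 1: a bound on $\ell$.* We claim that
$$\ell\le\frac u4-\kappa,\qquad\text{where }\kappa=0\text{ for }p=2\text{ and }\kappa=\tfrac18\text{ for }p\ge3.\tag{10}$$
Let $\tau_1=\tanh((m-1)\operatorname{artanh}\xi)=\frac{\tau-\xi}{1-z}$. By (6), $\ell=(g-p+1)/(2p)$, where
$$g=\frac{d\ln\xi}{d\ln\tau}=\frac{\tau(1-\xi^2)}{m\xi(1-\tau^2)}=\frac{1-z}{1-\tau^2}\cdot\frac{\xi+\tau_1}{m\xi}.$$
Concavity of $\tanh$ gives $\tau_1\le\frac{m-1}2\tanh(2\operatorname{artanh}\xi)=\frac{(m-1)\xi}{1+\xi^2}$. Hence
$$g\le\frac{1-z}{1-\tau^2}(1-\chi),\qquad\chi=\frac{2\xi^2}{3(1+\xi^2)}.$$
Since $1-\theta\le\frac p2(1-\tau^2)$ and $1+u=\frac{1-z}{1-\theta}$, we get $\ell\le\frac u4-\frac{p-2}{4p}$. This proves (10) unless $p=3$.

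For $p=3$ we need $g\le\frac32(1+u)-\frac14$. Now
$$\frac3{2(1-\tau^3)}-\frac1{1-\tau^2}=\frac{1+2\tau}{2(1+\tau)(1+\tau+\tau^2)}\ge\frac1{2(1+\tau)},$$
and $z<\xi$. It is therefore enough to show that
$$\frac{(1-z)\chi}{1-\tau}+\frac{1-\tau}4\ge\frac\xi2 .$$
If $\xi\le\frac12$, the left side is at least $\sqrt{(1-z)\chi}\ge\xi\sqrt{4/15}$, by the arithmetic–geometric mean inequality. If $\xi\ge\frac12$, then $\chi\ge\frac4{15}\xi$ and $\frac{1-z}{1-\tau}=\frac{1+\xi}{1-\tau_1}\ge3$, because $\tau_1\ge\xi$. In both cases the inequality holds.

*Step 2: a bound on $N$.* The right side of (9) increases with $\ell$. Inserting (10) and the first two identities in (8) gives
$$N\le-\kappa Q+v\,(2\sigma A-LB),$$
where
$$A=\rho+\frac Q4-\kappa(1+\rho),\qquad B=1-\frac Q4-\frac{(y+z)(1+yz)}{(1+y)^2(1+z)}.$$
We have
$$(y+z)(1+yz)=y(1-z)^2+z(1+y)^2\le\tfrac14(1+y)^2(1+z)^2$$
and $Q\le1-z$. Thus $B\ge\frac12$, and
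$$N\le-\kappa Q+v\,(2\sigma A-L/2).\tag{11}$$

*Step 3: the case $p\ge3$.* Put $t=\big(\frac{1-z}{1+z}\big)^2$. Then $\rho\le t$ and $Q=t(1+z)$, so
$$A\le t+\frac{t(1+2z)-1}8<t.$$
Using the last identity in (8), and then maximizing over $L$,
$$v\Big(2\sigma A-\frac L2\Big)<\frac{\theta(1-\theta)}{1-y^2}\cdot2\sigma^2t^2\le\frac{2zt^2}{1+z}=\frac{Q\,t(1-t)}2\le\frac Q8 .$$
So $N<0$ by (11). The hypothesis $G=D^2$ is not needed in this case.

*Step 4: the case $p=2$, $q\ge6$.* We show that $N\ge0$ implies $G>D^2$. From
$$\frac{D^2}2+\frac{D^4}{12}+\frac{D^6}{30}\le\varphi(D)=\frac{2\ln2}q$$
we get
$$D^2<0.43,\ 0.38,\ 0.34\quad\text{for }q=6,7,8,\qquad D^2<2.78/q\quad\text{for all }q.\tag{12}$$

(a) Suppose $\theta\le0.52$. Let $f(t)=t^{-1}\operatorname{artanh}t$ and $\sigma_0=m^{-1/2}$. By (6), $\sigma^2=\sigma_0^2f(\tau)/f(\xi)$. Since $f(\tau)\le1+\frac{\theta}{3(1-\theta)}<1.4$, we have $\sigma^2<0.28$.

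Comparing power series gives $d\ln f/d(t^2)\ge\frac13$. Also, $\tau^2-\xi^2=(1-\sigma^4)\theta\ge0.9\,\theta$. Therefore $\sigma\ge\sigma_0e^{0.15\theta}$. Next, by (7),
$$\ln\frac G{\sigma(1-\theta)}=4\operatorname{artanh}y-3\operatorname{artanh}z-\tfrac12\ln(1-z^2)\ge4y-3z\ge\theta(4\sigma_0-3\sigma_0^2),$$
where the last step uses $\sigma_0\le\sigma\le\frac23$.

The function $\ln(1-\theta)+\theta(0.15+4\sigma_0-3\sigma_0^2)$ is concave, vanishes at 0, and is negative at $0.52$. Hence
$$G\ge G_q\triangleq0.48\,\sigma_0\exp\big(0.52\,(0.15+4\sigma_0-3\sigma_0^2)\big).$$
Evaluation gives $G_6>0.4306$, $G_7>0.381$, $G_8>0.344$ and $9G_9>2.83$. Moreover, $qG_q$ increases with $q$. Indeed, $q=1+\sigma_0^{-2}$, and the derivative of $\ln(qG_q)$ in $\sigma_0$ is at most $2.08-1/\sigma_0<0$. Comparison with (12) gives $G>D^2$.

(b) Suppose $\theta>0.52$ and $N\ge0$. We have $\rho\le e^{-2y-2z}$ and $Q\le e^{-3z}$, so (11) gives
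$$L\le4\sigma\rho+\sigma Q\le4\sigma e^{-\sigma-\sigma^2}+\sigma e^{-3\sigma^2/2}\le2e^{-3/4}+(3e)^{-1/2}<1.3 .$$
If $\sigma\le\frac12$, then $L\ge\frac12+\frac{13}{12}\cdot\frac34>1.3$. So $\sigma>\frac12$, and $u<\sigma+0.3$.

Now $\frac{2\sigma}{1+z}\ge\frac{2\sigma}{1+\sigma^2}\ge0.8$, and $v\ge\frac u{2\sigma+1.3}$ by (8). Rewriting (7),
$$G=\frac\sigma{1+u}\Big(1+\frac{2\sigma v}{1+z}\Big)^2\ge\frac\sigma{1+u}\Big(1+\frac{1.6\,u}{2\sigma+1.3}\Big)\ge\frac\sigma{\sigma+1.3}\Big(1+\frac{1.6(\sigma+0.3)}{2\sigma+1.3}\Big).$$
The last inequality holds because the middle expression decreases in $u$. The final expression increases in $\sigma$ and exceeds $0.432$ at $\sigma=\frac12$. By (12), $G>D^2$. ∎

### C. Proof of Theorem 1

*Part 1.* A message of weight $w=\omega k$ gives a uniformly random accumulator input of length $pn$ and weight $\omega pn$. Split this input into groups $s_t\in\{\pm1\}^p$, and let $\mu$ be the empirical distribution of $(s_t,x_{t-1},x_t)$.

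At most $e^{nH_\mu(s|x)}$ inputs have a given $\mu$. Indeed, each has probability $e^{-nH_\mu(s|x)}$ when $s_t$ is drawn successively from $\mu(\cdot|x_{t-1})$. Here $H_\mu(s|x)=H(\mu)-H_\mu(x)$.

There are polynomially many $\mu$. If the codeword has weight $d$, the fractions of $-1$'s under the $x$- and $x'$-marginals are within $1/n$ of $d/n$. So the contribution of weight $w$ to $A_d$ is at most
$$n^{O(1)}\max_\mu\exp\big(n[H(\mu)-(p-R)h(\omega)-h(\delta)]\big),\tag{13}$$
where $|\delta-d/n|\le1/n$. Apply Lemma 2 and the Lipschitz continuity of $K$, and sum over $w$.

*Part 2.* Fix a small $\eta>0$, and first let $1\le w<\eta k$. Put $t=qw$ and $r=\lceil t/2\rceil\ge2w$. Let $i_1<\dots<i_t$ be the positions of the nonzero input bits, with $i_0=0$ and $i_{t+1}=pn+1$. The gaps $i_{j+1}-i_j$ are exchangeable, so the sum of any $r$ of them is distributed as $i_r$.

The accumulator state alternates from gap to gap, and each state occupies at least $r$ gaps. A gap of length $g$ contains at least $g/p-1$ transmitted positions. If the codeword has weight $j$ or $n-j$, then $r$ specified gaps have total length at most $p(j+r)$. Each of these two events therefore has probability at most
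$$\Pr\{i_r\le p(j+r)\}\le\binom tr\Big(\frac{j+r}n\Big)^r\le\Big(\frac{4(j+r)}n\Big)^r .$$
Also, $\sum_{j\ge0}\gamma^j(j+r)^r\le(c_2r)^r$, with $c_2$ depending only on $\gamma$. For a constant $c_3$ and sufficiently small $\eta$, these messages thus contribute at most
$$\sum_{1\le w<\eta k}\Big(\frac{ek}w\Big)^w\Big(\frac{c_3w}k\Big)^{2w}=\sum_{1\le w<\eta k}\Big(\frac{ec_3^2w}k\Big)^w=O(1/n).$$

Next let $w>(1-\eta)k$. For even $p$, complementation reduces this to the preceding case; $w=k$ is excluded by the frozen bit. For odd $p$, more than $(1-p\eta)n$ groups consist entirely of nonzero bits, and each produces a transition $x_t\ne x_{t-1}$. A word has at most $2d^*+1$ transitions. So $d^*\le\delta_0n$ is impossible when $\eta$ and $\delta_0$ are small and $n$ is large.

Finally, let $\eta\le\omega\le1-\eta$. By (5), the bracket in (13) is at most $h(\delta)-(1-R)h(\eta)$. For small $\delta_0$, this range contributes an exponentially small amount. ∎

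## IV. AN UPPER BOUND ON THE ML DECODING ERROR PROBABILITY

In this section the channel is any transition law with input alphabet $\{0,1\}^n$. It may be asymmetric and may have memory. Before transmission, the codeword is permuted by a uniformly random *channel interleaver* and added to a uniformly random *scrambling word*. The receiver knows both. For $X$ uniform on $\{0,1\}^n$, let
$$\imath(X;Y)=n+\log_2P(X|Y)$$
be the information density in bits.

*Theorem 2 [Random-coding bound for punctured RA codes]:* Let $(q,p)$ be admissible. There is a constant $c$, depending only on $q$ and $p$, such that for every block length and every channel, the interleaved and scrambled ensemble satisfies
$$P_{\rm e}\le\Pr\{\imath(X;Y)\le k+c\log_2n\}+\frac cn .$$

*Proof:* Because of the scrambler, the transmitted word $X$ is uniform and independent of both permutations. A message difference whose codeword has weight $d$ gives a competitor that is uniform among the words at distance $d$ from $X$.

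For an output $y$, let $S_y=\{x:P(x|y)>2^{k-n}n^c\}$. The probability in the theorem is $\Pr\{X\notin S_Y\}$. For large $n$, define $\varepsilon'<\varepsilon$ by
$$nh(\varepsilon')=nh(\varepsilon)-c\ln n+\ln2 .$$
Then $2|S_y|\le e^{nh(\varepsilon')}$.

Let $S_{y,s}=\{x\in S_y:P(x|y)>s\}$. Condition on $Y=y$, and on the event $X\in S_y$ count the words at distance $d$ from $X$ that are at least as likely as $X$. The expectation of this count is at most
$$\sum_{\substack{x,x'\in S_y\\ d_H(x,x')=d}}\min\{P(x|y),P(x'|y)\}=\int_0^\infty a_d(S_{y,s})\,ds\le2e^{n(h(d/n)-K_{\varepsilon'}(d/n))}.$$
Here we used Lemma 1 and $\int_0^\infty|S_{y,s}|\,ds\le1$. Since $\binom nd\ge e^{nh(d/n)}/\sqrt{8d^*+1}$, the union bound gives
$$P_{\rm e}\le\Pr\{X\notin S_Y\}+2\sum_{d=0}^nA_d\sqrt{8d^*+1}\;e^{-nK_{\varepsilon'}(d/n)}.$$

By (3), the last exponential is at most $2^{-Rd^*}$. Part 2 of Theorem 1, with $\gamma=2^{-R/2}$, shows that the terms with $d^*\le\delta_0n$ sum to $O(1/n)$. By Part 1 and (3), each remaining term is $O(n^{c_1+1/2-c\delta_0})$, which suffices for large $c$. Enlarging $c$ absorbs the implied constants and covers small $n$. ∎

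*Discussion.* Shannon's bound for independent uniform codewords [14] has the same form, with $c=1$. Second-order performance therefore carries over to RA codes, at every rate.

*Corollary 1 [Normal approximation]:* Let an MBIOS channel have capacity $0<C<1$ and dispersion $V>0$, both measured in bits. Fix $0<P<1$, and put $q=\lfloor3/C\rfloor+1$. Transmit only the first $n_0$ interleaved bits of $\mathrm{RA}(q,3)$. For large $n_0$, one obtains $P_{\rm e}\le P$ with
$$k=n_0C+\sqrt{n_0V}\,\Phi^{-1}(P)-O(\log n_0)$$
message bits and fewer than $4n_0$ additions in the RA encoder. Here $\Phi$ is the standard normal distribution function.

*Proof:* Since $3<qC\le3+C$, for large $n_0$ we have $n=qk/3\ge n_0$ and $qk<4n_0$. Apply Theorem 2 to the channel that ignores the last $n-n_0$ inputs. Its information density is a sum of $n_0$ independent, identically distributed terms with mean $C$ and variance $V$. These terms are at most 1 and have exponential lower tails, so the Berry–Esseen theorem applies. ∎

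The first two terms agree with those of the best possible codes [15].

## V. ATTAINABLE CHANNEL REGIONS

*Theorem 3 [Classification]:* Let $q>p\ge1$, and use $\mathrm{RA}(q,p)$ under ML decoding in the model of Section II-A.

- If $p\ge3$, or if $p=2$ and $q\ge6$, then every channel point with $\sum_j\alpha_jC_j>p/q$ is attainable, and $P_{\rm e}=O(1/n)$ there.
- In every other case, some BSC of capacity greater than $p/q$ is not attainable.

No point with $\sum_j\alpha_jC_j<p/q$ is attainable, by the converse to the coding theorem. For admissible pairs, the attainable region is thus the capacity region.

*Proof of the first statement:* The combined channel is memoryless and symmetric, so the channel interleaver and scrambler do not affect $P_{\rm e}$. Its information density has mean $nC$ and variance $O(n)$. Apply Theorem 2 and Chebyshev's inequality.

*Proof of the second statement:* Let $Y$ be the output of the BSC with crossover probability $\varepsilon$. Entropies are conditioned on the permutation. It is enough to find $\nu>0$ such that
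$$H(Y)\le n(\ln2-\nu)+o(n).\tag{14}$$
Indeed, lowering the crossover probability cannot increase $H(Y)$. On every better BSC, the mutual information per symbol is then asymptotically at least $\nu$ nats below capacity. Fano's inequality excludes reliable decoding when $R<C<R+\nu/\ln2$.

Write bits as signs, let $Z_t$ be the noise signs, which have mean $D$, and put $V_t=Y_tY_{t-1}$ with $Y_0=Z_0=1$. The map $Y\mapsto V$ is a bijection.

*The case $p=1$.* For each message bit choose two of its positions $s,t$. Then $V_sV_t$ is a product of at most four noise signs, so its mean is at least $D^4$. These $k$ pairs are disjoint, and (14) holds with $\nu=R\,\varphi(D^4)$.

*The case $p=2$ and $q\in\{3,4,5\}$.* The values $\varphi((q-1)^{-1/4})$ are below $0.416$, $0.327$ and $0.2767$, respectively. The values $\varphi(D)=(2\ln2)/q$ exceed $0.462$, $0.346$ and $0.2772$. Hence $(q-1)D^4>1$. Choose $\lambda<1$ with
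$$\varrho\triangleq(q-1)\lambda D^4>1.$$

Regard the message signs $U_i$ as vertices, and the $t$-th group as an edge joining its two message bits. This is the configuration model of a $q$-regular graph, and $V_t=U_iU_jZ_tZ_{t-1}$ on the edge $t=\{i,j\}$. Independently, put each edge in a set $\mathcal O$ with probability $\lambda$, and each vertex in a set $\mathcal R$ with probability $\eta$. Conditioning on these sets,
$$H(V)\le\eta k\ln2+\lambda n\ln2+\mathbb E\sum_{t\notin\mathcal O}H(V_t\,|\,V_{\mathcal O},U_{\mathcal R}).\tag{15}$$

Fix a depth $l$. For all but $o(n)$ edges $t$ in expectation, the depth-$l$ neighborhood of $t$ is a tree that contains neither edge 1 nor two edges with consecutive indices. The noise products on its edges are then independent, with mean $D^2$.

On this tree we use the linear estimator of Kesten and Stigum [16]. At a leaf, put $M_i=U_i\mathbf 1\{i\in\mathcal R\}/\eta$. At any other vertex, put
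$$M_i=\frac1{(q-1)\lambda D^2}\sum_{e=\{i,j\}}\mathbf 1\{e\in\mathcal O\}\,V_eM_j,$$
where the sum runs over the $q-1$ children $j$. The product $U_iM_i$ depends only on the noise and the random sets below $i$, and it has mean 1. Its second moment $m_r$ at height $r$ satisfies
$$m_0=1/\eta,\qquad m_r\le1+m_{r-1}/\varrho .$$
For $l$ large enough, $m_l\le\bar m\triangleq1+\varrho/(\varrho-1)$, a bound that does not depend on $\eta$.

For the endpoints $i,j$ of $t$, independence gives $\mathbb E[V_tM_iM_j]=D^2$ and $\mathbb E[(M_iM_j)^2]\le\bar m^2$. By the Cauchy–Schwarz inequality, the conditional mean of $V_t$ given $(V_{\mathcal O},U_{\mathcal R})$ has second moment at least $D^4/\bar m^2$. Since $\varphi(t)\ge t^2/2$, (15) yields
$$\frac{H(V)}n\le\ln2+\eta R\ln2-\frac{(1-\lambda)D^4}{2\bar m^2}+o(1).$$
Taking $\eta$ small proves (14). ∎

*Discussion.* The argument for $p=1$ is essentially Gallager's [17], and it also explains the gaps observed in [2]. Suppose a code has $\beta n$ linearly independent parity checks of weight at most $w$. On an MBIOS channel of capacity $C\ge R$, the hard decisions form a BSC whose noise signs have mean at least $R$. Their entropy is thus at most $n\ln2-\beta n\varphi(R^w)$, and reliable decoding requires
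$$(C-R)\ln2\ge\beta\,\varphi(R^w).$$

The unpunctured RA ensemble has linearly many such checks with $w=4$. The two systematic ensembles of [2] have them with $w=5$; in the precoded ensemble they come from groups whose three bits all bypass the precoder. None of these three ensembles reaches the capacity boundary at any point.

Random puncturing does not help, because it amounts to adding a useless parallel channel. Deleting a random half of the bits of $\mathrm{RA}(6,1)$ therefore leaves a gap to capacity, while deleting every second bit leaves none.

## VI. MINIMUM DISTANCE WITH A SECOND ACCUMULATOR

The distance of unpunctured repeat multiple-accumulate codes approaches the GV bound as the number of accumulators grows [18], [19]. If the first accumulator is punctured as above, two suffice.

*Theorem 4 [Gilbert–Varshamov distance]:* Let $(q,p)$ be admissible. Follow the $\mathrm{RA}(q,p)$ encoder by an independent uniform permutation and an unpunctured accumulator, for a total of fewer than $(p+1)n$ additions. There is a constant $c$ such that, with probability $1-O(1/n)$, every nonzero message has a codeword of weight greater than $\varepsilon n-c\ln n$.

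*Proof:* Put $d_0=\lfloor\varepsilon n-c\ln n\rfloor$ and $\varepsilon'=d_0/n$. Consider a word of weight $d=\delta n$ entering the second permutation. By exchangeability of the gaps, as in Section III-C, its final weight is at most $d_0$ with probability
$$\pi_d=\binom nd^{-1}\sum_{j\ge d/2}\binom{d_0}j\binom{n-d_0}{d-j}.$$
Hoeffding's inequality for sampling without replacement [20] gives $\pi_d\le\gamma^d$, where $\gamma=2\sqrt{\varepsilon(1-\varepsilon)}$. By Part 2 of Theorem 1, the weights with $d^*\le\delta_0n$ contribute $O(1/n)$ to $\sum_dA_d\pi_d$.

If $\delta>2\varepsilon'$, then $\pi_d=0$. Otherwise, the entropy bound on the summand has an exponent that is concave in $j$ and maximal at $j=\varepsilon'd\le d/2$. Hence
$$\pi_d\le(n+1)^2e^{-n(h(\delta)-J_{\varepsilon'}(\delta))}\le(n+1)^2e^{-nK_{\varepsilon'}(\delta)}.$$
The last step uses $J_{\varepsilon'}\le h(\varepsilon')$ and the fact that (1) increases with $\delta$.

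Finally, $h(\varepsilon)-h(\varepsilon')\ge c\,h'(\varepsilon)(\ln n)/n$. By Part 1 of Theorem 1 and (3), the remaining weights contribute $O(n^{c_1+3-c\delta_0h'(\varepsilon)})$. Choose $c$ large and apply Markov's inequality. ∎
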